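# Iterative Hard Thresholding Can Need a Tower of Exponentials to Identify Its Support in Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under restricted strong convexity and smoothness, iterative hard thresholding (IHT) with the Armijo rule identifies the support of a tight limit in finitely many iterations and then converges at an explicit rate. We study what remains of this for the unregularized logistic loss. For all $n>s\ge3$ we construct $s(n-s+1)$ integer samples with $n$ features, with entries polynomial in $n$, that a single feature separates. On these data, IHT started at zero with any nonsummable stepsizes not exceeding the inverse smoothness constant changes its support exactly $n-s$ times. The last change occurs only after a number of iterations that is at least a tower of twos of height $(s-2)(n-s)$. Until then the total loss is at least $\log 2$, and afterwards it tends to zero. Thus the identification time has no elementary bound, even for $s=3$. The example works with and without the nonnegativity constraint. Conversely, consider the nonnegative problem with integer data, a constant stepsize in the same range, and iterates with exactly $s$ nonzeros. We prove that $J$ support changes, none of them a near tie, take at most a tower of height $O(sJ)$ in the problem parameters.

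**Keywords:** sparsity constrained optimization, iterative hard thresholding, logistic regression, support identification, lower bound

**Mathematics Subject Classification:** 90C26, 90C30, 90C60

## 1 Introduction

This paper deals with the running time of hard thresholding for the problem

$$\min\ f(x)\qquad\text{s.t.}\qquad x\in S_+:=S\cap\mathbb R^n_+,\qquad S:=\{x\in\mathbb R^n:\|x\|_0\le s\},\tag{1}$$

when $f$ is the logistic loss

$$f(x)=\sum_{i=1}^m\ell(\langle a_i,x\rangle),\qquad \ell(\tau):=\log(1+e^{-\tau}).\tag{2}$$

Here the *sample* $a_i$ is a feature vector multiplied by its label, and $\langle a_i,x\rangle$ is its *margin*.

The IHT algorithm was introduced for least squares by Blumensath and Davies [5] and analyzed for general smooth objectives by Beck and Eldar [4]. Pan, Zhou, Xiu and Qi [11] equipped it with an Armijo rule for (1) and called the result IIHT. They assume that $f$ is $2s$-restricted strongly smooth and $2s$-restricted strongly convex. They then prove that the iterates converge to a local minimizer $x^*$, and that its support is identified in finite time if $\|x^*\|_0=s$ [11, Thm. 3.2]. They also prove $f(x^k)-f(x^*)=O(1/(k-k_0))$, where $k_0$ is the time after which the support contains that of $x^*$ [11, Thm. 3.3]. The number $k_0$ is not estimated. One of their three families of experiments uses the unregularized logistic loss [11, Sect. 4.2], which is not restricted strongly convex and may have no minimizer.

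Related work on sparse optimization mostly assumes restricted strong convexity. Under this assumption, Jain et al. [7] and Axiotis and Sviridenko [1, 2] compete with the best sparse vector by enlarging the support. Suboptimal fixed points of IHT are exhibited in [2], and a conditional hardness result for the enlargement factor is proved in [9]. These negative results concern the quality of the output. They do not bound the length of a run that eventually succeeds. For the proximal gradient method on strongly convex problems, the identification time is bounded in [10].

A separate line of research studies gradient descent on (2) without constraints. Soudry et al. [13] proved that on separable data the iterates grow like $\log k$ in the maximum margin direction. For degenerate data they obtained an expansion in $\log k,\log\log k,\dots$ with a bounded remainder. Ji and Telgarsky [8] treated general data by splitting them into a separable part and a strongly convex part. Wen et al. [14] recently determined a different waiting time, the length of the oscillatory phase under large stepsizes. These works raise three questions about IIHT on (2).

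(Q1) How late can the support be identified, on data of small size?

(Q2) Does the stopping test of [11], a small gradient on the current support, indicate that identification has taken place?

(Q3) How much can a single support change add to the running time?

Put $\mathrm{tow}_0(t)=t$, $\mathrm{tow}_{i+1}(t)=2^{\mathrm{tow}_i(t)}$ and $\mathrm{Tow}(i)=\mathrm{tow}_i(1)$. All our results assume $x^0=0$ and stepsizes at most $1/L_{2s}$, where $L_{2s}$ is the restricted smoothness constant. This is the range prescribed in [11].

(i) (for Q1) For all $n>s\ge3$ there are integer data of polynomial size, separable by one feature, on which every run with nonsummable stepsizes behaves as follows. The loss stays at or above $\log2$ for at least $T:=\mathrm{Tow}((s-2)(n-s))$ iterations. The support is eventually identified, and the loss then tends to zero (Theorem 3.1).

(ii) (for Q2) On these data, every tolerance $\epsilon\ge1/T$ stops the algorithm on a wrong support (Corollary 3.1).

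(iii) (for Q3) For (1) with integer data, a constant stepsize and supports of size $s$, a support change that is not a near tie adds at most $O(s)$ to the height of the tower (Theorem 4.1). In this class the worst height for $J$ changes is $\Theta(sJ)$ when $s\ge3$ (Corollary 4.1).

The iterated logarithms of [13] are the closest earlier idea, and our construction uses them on each support. On a fixed support, however, their depth is limited by $s$. The new ingredient is that thresholding lets the same $s$ positions be used repeatedly: each support change stores the current size of the iterate and makes it the argument of the next tower. This is why the height grows with $n$ even for $s=3$. We know of no earlier non-elementary lower bound for IHT. The upper bound makes the decompositions of [8, 13] quantitative.

Section 2 describes the data and analyzes gradient descent on one support. Section 3 proves the lower bound, and Section 4 proves the upper bound. Section 5 lists open questions.

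Table 1: Notation.

| Notation | Description |
|---|---|
| $\Gamma^k$ | The support of $x^k$ |
| $w(\tau)$ | The weight $-\ell'(\tau)=1/(1+e^\tau)$ |
| $g(x)$ | $-\nabla f(x)=\sum_i w(\langle a_i,x\rangle)a_i$ |
| $g_\Gamma$ | The vector $g$ with the entries outside $\Gamma$ set to zero |
| $\mathrm P_\Omega$ | The set-valued Euclidean projection onto $\Omega$ |
| $\Delta\Lambda$ | The increment of a sequence $\Lambda$ in one step |

## 2 The Data and the Dynamics on One Support

### 2.1 The algorithm

Let $L_{2s}$ be any constant such that $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_{2s}}2\|y-x\|^2$ whenever $|\mathrm{supp}(x)\cup\mathrm{supp}(y)|\le2s$. We consider all sequences

$$x^0=0,\qquad x^{k+1}\in\mathrm P_\Omega\big(x^k+\alpha_kg(x^k)\big),\qquad 0<\alpha_k\le\frac1{L_{2s}},\qquad\sum_k\alpha_k=\infty,\tag{3}$$

where $\Omega=S_+$ or $\Omega=S$. The projection onto $S$ keeps $s$ entries of largest modulus. The projection onto $S_+$ does the same after taking positive parts.

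IIHT has $\Omega=S_+$ and parameters $\alpha_0<1/L_{2s}$, $\beta\in(0,1)$ and $\sigma>0$. Its Armijo test accepts every stepsize up to $1/(L_{2s}+\sigma)$ [11, Lemma 3.1]. Its accepted stepsizes therefore lie between $\min\{\alpha_0,\beta/(L_{2s}+\sigma)\}$ and $\alpha_0$, and (3) holds. We disregard its stopping test except in Corollary 3.1.

For $\tau\ge0$ and $z\in\mathbb R$ we have

$$\tfrac12e^{-\tau}\le w(\tau)\le\ell(\tau)\le e^{-\tau},\qquad w(\tau)\ge\tfrac12-\tfrac\tau4,\qquad e^{-\max\{z,0\}}\le\frac{w(\tau+z)}{w(\tau)}\le2e^{-z}.\tag{4}$$

If a sequence $\Lambda$ starts at $0$ and $0\le\Delta\Lambda\le1/2$, then

$$\Delta e^{\Lambda}\le2e^\Lambda\Delta\Lambda,\qquad\sum e^{-2\Lambda}\Delta\Lambda\le1.\tag{5}$$

These follow from $e^y-1\le2y$ and $1-e^{-y}\ge y/2$ on $[0,1]$.

### 2.2 The data

Fix $n>s\ge3$ and put

$$d=s-3,\qquad N=n-s+1,\qquad m=sN,\qquad M=20m\ge120,$$

$$K=M^8,\qquad H=M^{11},\qquad\nu=M^{-14},\qquad K_j=(N+1-j)MK,\qquad P_j=j+3.$$

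Note that $4\le P_j\le m-1$ for $1\le j\le N$. Let $\chi_1=0$ and $\chi_j=1$ for $j\ge2$. Name the $n$ coordinates

$$x=(u;\ h_1,\dots,h_d;\ y_0,\dots,y_N),$$

and write $\Sigma_j=\sum_{i>j}y_i$. We identify each sample with its margin, a linear form in $x$. The $m$ samples are

$$\begin{aligned}
r&=H(u+h_1+\dots+h_d+y_0+y_1)+K\Sigma_1,\\
v_j&=K_jy_j+K\Sigma_j, &&1\le j\le N,\\
p_{j,l}&=P_ju+y_j+h_1+\dots+h_l+K\Sigma_j, &&1\le j\le N,\ 0\le l\le d,\\
q_j&=p_{j,d}+\chi_j(u-P_jy_j)-\nu y_{j-1}, &&1\le j<N.
\end{aligned}\tag{6}$$

The coefficient of $y_N$ is at least $1$ in every sample, so this feature separates the data. The algorithm will visit, in order, the supports

$$\Gamma_j=\{u,h_1,\dots,h_d,y_{j-1},y_j\},\qquad j=1,\dots,N.$$

The mechanism is as follows. On $\Gamma_j$, the sample $p_{j,0}$ moves $(u,y_j)$ in the direction $(P_j,1)$, which leaves $u-P_jy_j$ unchanged. Since $y_j$ enters at almost zero, this quantity records the value $\hat u$ that $u$ had at that moment. For $j\ge2$ it is also the main part of the excess margin of $q_j$, the only sample that keeps pushing $y_{j-1}$ down. Hence $y_{j-1}$ leaves only after $u$ has become exponential in $\hat u$. Each $h_l$ adds one more exponential. The samples $v_j$ fix the order of entry, the terms $K\Sigma_j$ switch off old samples, and $r$ selects the first support.

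For each coordinate, the absolute values of its coefficients, apart from a possible coefficient $H$, sum to at most

$$K_1+mK\le G:=M^2K/16=H/(16M).\tag{7}$$

Also $L_{2s}\ge\partial_u^2f(0)\ge H^2/4$. Every stepsize in (3) therefore satisfies

$$\alpha_k\le4/H^2,\qquad\alpha_kG\le\theta:=\frac1{4MH},\qquad\alpha_k\|g(x)\|_\infty\le8/H.\tag{8}$$

### 2.3 Gradient descent on one support

Fix $j$ and write $X=y_{j-1}$, $Y=y_j$, $P=P_j$ and $\chi=\chi_j$.

**Definition 2.1** *A point $\hat x$ with support $\Gamma_j$ and coordinates $\hat u,\hat h_l,\hat X,\hat Y$ is $j$-admissible in the following cases.*

*(i) $j=1$, and all its $s$ nonzero coordinates lie in $[40\theta,9/H]$.*

*(ii) $j\ge2$, $\ \hat u\ge M^2$, $\ \hat u/M\le\hat X\le\hat u/2$, $\ 0<\hat Y\le\theta$, and $\hat h_l\ge40\theta$ for all $l$.*

In this subsection we follow the unconstrained iteration $x\leftarrow x+\alpha g_{\Gamma_j}(x)$ from a $j$-admissible point. The stepsizes lie in $(0,4/H^2]$ and have infinite sum. The coordinate $X$ may become negative.

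The *mass* of a sample $a$ is the sum of $\alpha w(a(x))$ over the steps taken so far. The displacement $x-\hat x$ is the mass-weighted sum of the samples restricted to $\Gamma_j$. The samples $v_i$ with $i>j$ vanish on $\Gamma_j$. The others are grouped in Table 2.

Table 2: The samples restricted to $\Gamma_j$.

| Class | Members | Total mass | Coefficients on $\Gamma_j$ |
|---|---|---|---|
| current | $p_{j,0},\dots,p_{j,d}$, and $q_j$ if $j<N$ | $U$ | As in (6) |
| future | $p_{i,l},q_i$ with $i>j$ | $F$ | $u$: in $[P+1,m]$; $h_l$: $0$ or $1$; $X$: $0$; $Y$: $0$ or $-\nu$ |
| past | $r$; $v_i$ with $i\le j$; $p_{i,l},q_i$ with $i<j$ | $W$ | All at most $H$ in modulus; $Y$: at least $K$ |

The only past coefficient that can be negative is that of $X$ in $q_{j-1}$. Its modulus is at most the coefficient of $u$ in $q_{j-1}$.

Let $\Lambda_l$ be the mass of $p_{j,l}$. Let $\Lambda_{d+1}$ be the mass of $q_j$, with $\Lambda_{d+1}=0$ if $j=N$. Thus $U=\sum_{l=0}^{d+1}\Lambda_l$. With $\zeta:=u-PY$, Table 2 gives

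$$\begin{aligned}
\hat u+PU&\le u\le\hat u+mU+mF+HW,\\
\hat Y+U-\chi P\Lambda_{d+1}-\nu F+KW&\le Y\le\hat Y+U+HW,\\
\hat X-\nu\Lambda_{d+1}-\chi HW&\le X\le\hat X-\nu\Lambda_{d+1}+HW,\\
\hat h_l+\Lambda_l&\le h_l\le\hat h_l+\textstyle\sum_{i\ge l}\Lambda_i+F+HW,\\
\hat u-P\hat Y-PHW&\le\zeta\le\hat u+(1+P^2)\Lambda_{d+1}+2mF+HW.
\end{aligned}\tag{9}$$

The last line uses the fact that the samples $p_{j,l}$ do not change $\zeta$.

Put $\rho=(1+\hat u)/M^3$. Put $c_1=3$, and $c_j=2e^{-0.9\hat u}$ for $j\ge2$. The first lemma shows that the future and past samples have little effect.

**Lemma 2.1** *At every iterate,*

$$HW\le\rho,\qquad F\le3m\min\{1,\Lambda_0\},\qquad\Lambda_{d+1}\le c_j\Lambda_d,\tag{10}$$

$$\hat Y+KW+U/2\le Y\le u/4+0.01.\tag{11}$$

*Moreover, every past margin is at least $KY/2$, and every current or future margin is at least $p_{j,0}-0.02$. If $j<N$, then $w(q_j)\le c_jw(p_{j,d})$.*

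**Proof** Initially all masses are zero and (10) holds. Suppose that (10) holds up to some iterate. We derive the other assertions at all these iterates, and then (10) at the next one.

By (9), $\hat Y\le9/H$ and $HW\le\rho$, we have

$$\zeta\ge0.99\hat u-0.01.$$

Since $P\ge4$, this gives the upper bound in (11). By (10), both $\chi P\Lambda_{d+1}$ and $\nu F$ are at most $U/4$, which gives the lower bound. In particular $p_{j,l}\ge p_{j,0}\ge0$.

We also have $-\nu U\le X\le\hat X+\rho$, because $\hat X\ge\rho$ when $j\ge2$. For $j\ge2$ it follows that $X\le\hat u\le u$.

*The sample $q_j$.* We have $q_j-p_{j,d}=\chi\zeta-\nu X$. This is at least $0.9\hat u$ if $j\ge2$, and at least $-0.01$ if $j=1$. By (4), $w(q_j)\le c_jw(p_{j,d})$. Summing over the steps gives the third inequality of (10) at the next iterate.

*Future samples.* A future sample $a$ satisfies

$$a-p_{j,0}\ge u-2Y\ge u/2-0.02\ge2\Lambda_0-0.02.$$

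By (4), $\Delta F\le3me^{-2\Lambda_0}\Delta\Lambda_0$. Summing and using (5) gives the second inequality of (10) at the next iterate.

*Past samples.* Let $a$ be a past sample. If $X\ge0$, then $a\ge KY$; for $a=q_{j-1}$ this uses $X\le u$. If $X<0$, the term of $a$ containing $X$ is at least $-H\nu U\ge-2Y$. In both cases,

$$a\ge KY/2\ge K^2W/2+KU/4.$$

On the other hand, (9) and $F\le3mU$ give

$$p_{j,0}=Pu+Y\le m\hat u+1+M^3U+MHW.$$

Since $MH\le K^2/4$ and $K/4-M^3\ge2$, inequality (4) yields

$$\Delta W\le2m\exp\big(m\hat u+1-K^2W/4-2\Lambda_0\big)\Delta\Lambda_0.$$

The increments of $K^2W/4$ are at most $mK^2/H^2\le1/2$. Applying both parts of (5), we obtain at the next iterate

$$e^{K^2W/4}\le1+mK^2e^{m\hat u+1}\le M^{17}e^{m\hat u}.$$

Hence $HW\le4M^{-5}(m\hat u+17\log M)\le\rho$, where we used $17\log M\le M$. This closes the induction. □

The second lemma shows that $X$ is eventually exhausted, but only after $u$ has grown enormously.

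**Lemma 2.2** *(i) If $j=N$, then $X>\theta$ at every iterate.*

*(ii) If $j<N$, then $X\to-\infty$.*

*(iii) If $j<N$, every iterate with $X\le\theta$ satisfies $u/M\le Y\le u/2$ and*

$$u\ge\begin{cases}\mathrm{tow}_d(M^2),&j=1,\\ \mathrm{tow}_{d+1}(\hat u),&j\ge2.\end{cases}$$

**Proof** (i) Here $N\ge2$ and $\Lambda_{d+1}=0$, so $X\ge\hat u/M-\rho>\theta$.

(ii) By (9) and (10), it suffices to show that $\Lambda_{d+1}\to\infty$. Write $p_{j,d+1}:=q_j$. Suppose that $\Lambda_{d+1}$ is bounded, and let $l$ be the least index for which $\Lambda_l$ is bounded. Since $w(p_{j,i+1})\le3w(p_{j,i})$ for all $i$, every $\Lambda_i$ with $i\ge l$ is bounded.

Case 1. $l=0$. All masses are bounded, so the iterates are bounded and $w(p_{j,0})$ is bounded away from zero. The stepsizes have infinite sum, so $\Lambda_0\to\infty$. This is a contradiction.

Case 2. $l\ge1$. The difference $p_{j,l}-p_{j,l-1}$ equals $h_l$ or $\chi\zeta-\nu X$. It is bounded above by (9) and (10). By (4), $\Lambda_{l-1}$ is at most a constant times $\Lambda_l$. This contradicts the choice of $l$.

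(iii) If $j=1$, then (9) gives $\nu\Lambda_{d+1}\ge39\theta$. Thus $\Lambda_{d+1}\ge9M^2$, and $\Lambda_d\ge M^2$ by (10).

If $j\ge2$, then $\nu\Lambda_{d+1}\ge\hat u/M-\rho-\theta\ge1$. Thus $\Lambda_{d+1}\ge2$, and $\Lambda_d\ge e^{0.9\hat u}\ge2^{\hat u}$ by (10).

For $1\le l\le d$ we have $p_{j,l}-p_{j,l-1}=h_l\ge\Lambda_l$ at every iterate. By (4) and (5),

$$\Delta e^{\Lambda_l}\le2e^{\Lambda_l}\Delta\Lambda_l\le4\Delta\Lambda_{l-1}.$$

Therefore $\Lambda_{l-1}\ge(e^{\Lambda_l}-1)/4$, which is at least $2^{\Lambda_l}$ when $\Lambda_l\ge5$. It follows that $u\ge\Lambda_0\ge\mathrm{tow}_d(\Lambda_d)$, which gives the stated bound on $u$.

Finally, $U\ge\max\{M^2,\hat u\}$. By (9)–(11),

$$u\le\hat u+mU+3m^2+\rho\le(m+3)U\le MY,\qquad Y\le u/4+0.01\le u/2.\qquad\square$$

## 3 A Tower Lower Bound for the Identification Time

### 3.1 The thresholding steps

We now show that the sequence (3) for the data (6) consists of the trajectories of Section 2.3, joined end to end. Every entry kept by the projection will be positive, so the two choices of $\Omega$ are treated together.

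**Lemma 3.1** *There is an index $\hat k\ge1$ such that $\Gamma^k=\Gamma_1$ for $1\le k\le\hat k$, and $x^{\hat k}$ is $1$-admissible.*

**Proof** Suppose that $x^k\ge0$ is supported in $\Gamma_1$ and that $r(x^k)\le1$. Then $Hw(r)\ge H/4=4MG$. By (7), the entries of $g(x^k)$ on $\Gamma_1$ are within $G$ of $Hw(r)$, and the other entries have modulus at most $G$. Hence $x^{k+1}=x^k+\alpha_kg_{\Gamma_1}(x^k)$. The $s$ increments are at least $\alpha_kG$, and any two differ by a factor of at most $2$.

As $\sum\alpha_k=\infty$, there is a first index $\hat k$ with $r(x^{\hat k})>1$. The coordinates of $x^{\hat k}$ on $\Gamma_1$ sum to more than $1/H$, so each exceeds $1/(2sH)\ge40\theta$. By (8), each is at most $1/H+8/H$. □

**Lemma 3.2** *Let $x$ be an iterate of Section 2.3 with $X>0$. Let $0<\alpha\le4/H^2$, $z=x+\alpha g(x)$ and $x^+\in\mathrm P_\Omega(z)$. Then one of the following holds.*

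*(i) $x^+$ is the restriction of $z$ to $\Gamma_j$, and all its entries on $\Gamma_j$ are positive.*

*(ii) $j<N$, $\ z_X\le\theta$, and $x^+$ is the restriction of $z$ to $\Gamma_{j+1}$. In this case $x^+$ is $(j+1)$-admissible.*

**Proof** We first examine the entries of $g=g(x)$ outside $\Gamma_j$.

For $i>j$, the sample $v_i$ has margin zero, and all other coefficients of $y_i$ have modulus at most $K$. Hence $|g_{y_i}-K_i/2|\le mK$.

For $i\le j-2$, only $r$ and $v_i$ (if $i\ge1$) can have a coefficient of $y_i$ whose modulus exceeds $K$. Both have margin at least $K(X+Y)$. By (9)–(11), $X+Y\ge\hat X-\rho\ge1$. Hence $|g_{y_i}|\le mK+2He^{-K}\le mK+1$.

Let $\gamma$ be the largest modulus of an entry of $g$ outside $\Gamma_j$. With $K_{N+1}=0$, we have

$$\gamma\le K_{j+1}/2+mK+1\le G,\qquad\text{so}\qquad\alpha\gamma\le\theta.$$

Consecutive $K_i$ differ by $20mK$. Thus, if $j<N$, the maximum is attained only at $y_{j+1}$, and $g_{y_{j+1}}=\gamma>m$.

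Next we examine the entries of $z$ on $\Gamma_j$. The coordinates $u$ and $h_l$ never decrease, so their entries exceed $\theta$. The negative coefficients of $Y$ have total modulus at most $m$, and the same is true of $X$.

If $Y>2\theta$, then $z_Y>2\theta-\alpha m>\theta$. If $Y\le2\theta$, then (4) and $K_j^2\theta/2\le K$ give

$$g_Y\ge K_jw(K_jY)-m\ge K_j/2-K-m>\gamma.$$

In both cases $z_Y>\alpha\gamma$. Hence the projection keeps $u$, all $h_l$, and $Y$.

If $j=N$, then $z_X>\theta$ by Lemma 2.2(i), and (i) holds.

If $j<N$, then $z_X>-\alpha m>-\alpha\gamma$. The last position therefore goes either to $X$, with $z_X\ge\alpha\gamma>0$, or to $y_{j+1}$, with $z_X\le\alpha\gamma\le\theta$. The former gives (i). In the latter case, Lemma 2.2(iii) applies to the restriction of $z$ to $\Gamma_j$, which is the next iterate of Section 2.3. Together with $z_{y_{j+1}}=\alpha\gamma\in(0,\theta]$, it shows that $x^+$ is $(j+1)$-admissible. □

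### 3.2 The main result

**Theorem 3.1** *Let $n>s\ge3$ and $m=s(n-s+1)$. There are samples $a_1,\dots,a_m\in\mathbb Z^n$, with entries of modulus at most $(20m)^{25}$ and with positive last coordinates, such that every sequence (3) for the loss (2) has the following properties. They hold for both $\Omega=S_+$ and $\Omega=S$.*

*(i) $|\Gamma^k|=s$ for all $k\ge1$, and the support changes exactly $n-s$ times after $k=1$.*

*(ii) The first index $k_*$ at which $\Gamma^k$ equals the final support satisfies*

$$k_*\ge T:=\mathrm{Tow}\big((s-2)(n-s)\big).$$

*(iii) $f(x^k)\ge\log2$ for $k<k_*$, whereas*

$$f(x^k)\le\frac8{\alpha_{k_*}+\dots+\alpha_{k-1}}\qquad\text{for }k>k_*.$$

**Proof** Take the samples (6) multiplied by $1/\nu=M^{14}$. They are integral, with entries at most $M^{25}$. This scaling multiplies $L_{2s}$ by $\nu^{-2}$. A sequence (3) for the scaled data becomes one for (6) when the iterates are multiplied by $1/\nu$ and the stepsizes by $1/\nu^2$. Supports and losses are unchanged, and the stepsizes only increase. It therefore suffices to prove the three assertions for (6).

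(i) By Lemma 3.1, the sequence reaches a $1$-admissible point. By Lemma 3.2, from a $j$-admissible point it follows the trajectory of Section 2.3 until it passes to a $(j+1)$-admissible point. If $j<N$, this passage must occur, because $X\to-\infty$ along that trajectory. If $j=N$, it cannot occur. The supports are therefore $\Gamma_1,\dots,\Gamma_N$, and $N-1=n-s$.

(ii) Let $\hat u_j$ be the value of $u$ at the first iterate with support $\Gamma_j$. Lemma 2.2(iii) gives $\hat u_2\ge\mathrm{tow}_d(M^2)\ge\mathrm{tow}_{d+1}(1)$, and $\hat u_{j+1}\ge\mathrm{tow}_{d+1}(\hat u_j)$ for $2\le j<N$. Hence

$$\hat u_N\ge\mathrm{Tow}\big((d+1)(N-1)\big)=T.$$

By (8), one step increases $u$ by less than $1$. Thus $k_*\ge\hat u_N\ge T$.

(iii) For $k<k_*$ we have $y_N=0$. The sample $v_N$ then has margin zero and contributes $\log 2$ to the loss.

For $k\ge k_*$, all margins are nonnegative by Lemma 2.1. Every coefficient of $y_N$ is at least $1$, so (4) gives $g_{y_N}(x^k)\ge f(x^k)/2$. Restricted smoothness yields

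$$f(x^{k+1})\le f(x^k)-\frac{\alpha_k}2\|g_{\Gamma_N}(x^k)\|^2\le f(x^k)-\frac{\alpha_k}8f(x^k)^2.$$

Thus $1/f(x^k)$ increases by at least $\alpha_k/8$ in step $k$, which proves the bound. □

**Corollary 3.1** *For the data of Theorem 3.1, the test $\|\nabla_{\Gamma^k}f(x^k)\|\le\epsilon$ is passed at some $k$ with $1\le k\le k_*-2$ whenever $\epsilon\ge1/T$. The algorithm then stops with loss at least $\log2$, although the infimum over $S_+$ is $0$.*

**Proof** We work with (6) and put $Z=\hat u_N\ge\max\{T,M^2\}$. By (8) and Lemma 2.2(iii), the iterate $x^{k_*-2}$ lies on the trajectory of Section 2.3 with $j=N-1$. It satisfies $u\ge Z-1$ and $Y\ge Z/(2M)$. By Lemma 2.1, every sample that does not vanish on $\Gamma_{N-1}$ has margin at least $Z$. For the scaled data, the gradient on the support therefore has norm at most

$$\sqrt s\,mM^{25}e^{-Z}\le Z^{14}e^{-Z}\le1/Z\le1/T.\qquad\square$$

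We add three comments.

(R1) The samples (6) span $\mathbb R^n$. Hence $f$ is analytic, bounded below, has a Lipschitz gradient, and is strongly convex on every bounded set. Among the assumptions on $f$ in [11, Thms. 3.2 and 3.3], only the existence of a uniform restricted strong convexity constant fails. Finite identification still takes place. For Armijo stepsizes, so does a rate $O(1/(k-k_*))$, measured against the unattained infimum. What fails is any elementary bound on $k_*$ in terms of the size of the input and of the algorithm's parameters.

(R2) Only the conditions in (3) were used. No line search, monotone or not, avoids the lower bound if it accepts only stepsizes at most $1/L_{2s}$. Dividing the loss by $m$ merely rescales the stepsizes. An unconstrained intercept started at zero is also covered. Include each $a_i$ with label $+1$ and $-a_i$ with label $-1$; the intercept then stays at zero by symmetry.

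(R3) The construction relies on an exact relation: on $\Gamma_j$, the vector $q_j-p_{j,d}$ is orthogonal to $p_{j,d}$. It is a worst-case example, and we claim nothing about random data.

## 4 An Upper Bound on the Height

In this section the samples are arbitrary integer vectors with entries of modulus at most $B$. We take $\Omega=S_+$ and a constant stepsize $\alpha\le1/L_{2s}$. IIHT uses a constant stepsize whenever $\alpha_0\le1/(L_{2s}+\sigma)$. Symbols specific to the example of Sections 2 and 3 are now free to be reused.

A coordinate may cross the selection threshold by an extremely small amount, and we do not bound the time of such a crossing. The following definition excludes these near ties.

**Definition 4.1** *Let $x^k$ have support $\Gamma$ with $|\Gamma|=s$. Put $z^0=x^k$, $\ z^{t+1}=z^t+\alpha g_\Gamma(z^t)$, and*

$$\delta_t=\min_{i\in\Gamma}z_i^{t+1}-\alpha\max_{l\notin\Gamma}\max\{g_l(z^t),0\}.$$

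*The exit from $\Gamma$ is $\eta$-clear if $\delta_t\le-\eta$ for some $t\ge0$.*

As long as the support remains $\Gamma$, we have $x^{k+t}=z^t$. Keeping this support for one more step requires $\delta_t\ge0$.

### 4.1 Settling of logistic and exponential models

The *height* of a rational vector is the largest modulus of its numerators and denominators. For $Q\ge2$, a *model of size $Q$* consists of a function

$$\Phi(y)=\sum_{i=1}^mc_i\,\ell_0(\langle a_i,y\rangle),\qquad y\in\mathbb R^s,$$

and a trajectory $y(t)$, $t\ge0$. We require $s,m\le Q$, $\ c_i\in[1/Q,Q]$, rational $a_i$ of height at most $Q$, and $\|y(0)\|\le Q$. The sum may be empty. There are two kinds of model.

- In an *exponential* model, $\ell_0(\tau)=e^{-\tau}$ and $\dot y=-\nabla\Phi(y)$.
- In a *logistic* model, $\ell_0=\ell$ and $y(t)$ interpolates gradient descent linearly, the iterates being placed at times $0,\alpha,2\alpha,\dots$. Here $\alpha\in[1/Q,Q]$ is at most the inverse of a Lipschitz constant of $\nabla\Phi$.

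The *rank* of a model is the dimension of the span of the $a_i$. A model is *separable* if some $p$ satisfies $\langle a_i,p\rangle\ge1$ for all $i$.

A quantity is *tame* if it is at most $\mathrm{tow}_c(Q)$ for an absolute constant $c$. The letter $E$ denotes a tame positive number, which may change from line to line. Only a fixed number of such changes occur in each argument.

We use the following consequences of Cramer's rule (see [12]). Orthogonal projections onto spans of the $a_i$ have tame height. A feasible linear system with tame size and tame coefficient heights has a solution of tame height. The nonzero eigenvalues of Gram matrices of the $a_i$ are at least $1/E$.

We also need two standard facts. First, for both kinds of model, $\Phi(y(t))$ is nonincreasing, the speed of $y$ is tame, and

$$\Phi(y(t))\le\Phi(p)+\|y(0)-p\|^2/t\qquad\text{for all }p\text{ and all }t\ge2Q.\tag{12}$$

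For the flow, this follows by integrating $\frac d{dt}\|y-p\|^2\le2(\Phi(p)-\Phi(y))$. For gradient descent, one sums the discrete analogue [3, Ch. 10].

Second, let $\Psi$ be smooth and convex, and suppose that $\dot y=-\lambda(t)\nabla\Psi(y)+e(t)$ with $\lambda\ge0$. Let $y^\circ$ be the gradient flow of $\Psi$ starting at $y(t_0)$. Monotonicity of $\nabla\Psi$ gives

$$\Big\|y(t)-y^\circ\Big(\int_{t_0}^t\lambda\Big)\Big\|\le\int_{t_0}^t\|e\|.\tag{13}$$

The first reduction removes the nonseparable part of a model, following the decomposition in [8].

**Lemma 4.1** *For every model of size $Q$ there are a tame time $t_0$, a vector $\bar y$ of tame norm, and a separable exponential model of tame size and no larger rank, whose trajectory $y'$ satisfies*

$$\|y(t)-\bar y-y'(t-t_0)\|\le\frac1{8Q^3}\qquad\text{for }t\ge t_0.$$

*In a logistic model, each weight $w(\langle a_i,y(t)\rangle)$ moreover varies by at most $Q^{-3}$ on $[t_0,\infty)$.*

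**Proof** By the Goldman–Tucker theorem [6], there are an index set $I$, numbers $\lambda_i\ge1$ and a vector $p$ such that

$$\sum_{i\in I}\lambda_ia_i=0,\qquad\langle a_i,p\rangle=0\ \ (i\in I),\qquad\langle a_i,p\rangle\ge1\ \ (i\notin I).$$

We may choose the $\lambda_i$ and $p$ of tame height. Let $V=\mathrm{span}\{a_i:i\in I\}$, write $y=y_V+y_\perp$, and let $\Phi_I$ be the part of $\Phi$ indexed by $I$.

For nonzero $y\in V$, some $i\in I$ has $|\langle a_i,y\rangle|\ge\|y\|/E$. By the relation above, some $i\in I$ then has $-\langle a_i,y\rangle\ge\|y\|/E$. Since $\ell_0(\tau)\ge-\tau$, we get $\Phi_I(y)\ge\|y\|/E$ on $V$. Hence the minimizer $\bar y$ of $\Phi_I$ on $V$, and all the points $y_V(t)$, lie in a ball of tame radius. On this ball, $\Phi_I|_V$ is $(1/E)$-strongly convex.

Apply (12) at the point $\bar y+p\log t$. It gives $\Phi(y(t))-\Phi_I(\bar y)\le Et^{-0.9}$. Beyond a tame time, it follows that

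$$\|y_V(t)-\bar y\|\le Et^{-0.45},\qquad e^{-\langle a_i,y(t)\rangle}\le Et^{-0.9}\quad(i\notin I).\tag{14}$$

This proves the assertion about the weights.

Let $a_i'$ be the projection of $a_i$ onto $V^\perp$, and put

$$\Phi'(y)=\sum_{i\notin I}c_ie^{-\langle a_i,\bar y\rangle}e^{-\langle a_i',y\rangle}.$$

The vector $p$ separates this model. We have

$$\dot y_\perp(t)=\sum_{i\notin I}c_i\,|\ell_0'(\langle a_i,y(\bar t)\rangle)|\,a_i',$$

where $\bar t=t$ for the flow, and $\bar t$ is the last grid time for gradient descent. By (14), $\|y(\bar t)-\bar y-y_\perp(t)\|\le Et^{-0.45}$. Also $\big||\ell_0'(\tau)|-e^{-\tau}\big|\le e^{-2\tau}$. Using (14) again, we obtain beyond a tame time

$$\|\dot y_\perp+\nabla\Phi'(y_\perp)\|\le Et^{-1.35}.$$

Let $y'$ be the flow of $\Phi'$ starting at $y_\perp(t_0)$. By (13) and (14), the error in the lemma is at most $Et_0^{-0.35}$. A sufficiently large tame $t_0$ completes the proof. □

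The second reduction removes the maximum margin direction. The differential inequality in its proof is adapted from [13].

**Lemma 4.2** *Consider a nonempty separable exponential model of size $Q$. Let $\hat p$ be the shortest vector with $\langle a_i,\hat p\rangle\ge1$ for all $i$, and let $\Pi$ be the projection onto $\hat p^\perp$. Then $\hat p$ has tame height, and the following hold.*

*(i) $\|y(t)-\hat p\log t\|\le E\sqrt{\log t}$ for $t\ge2$.*

*(ii) There are a tame time $t_1$, an exponential model of tame size and smaller rank with trajectory $y''$, and an increasing function $\tau$ on $[t_1,\infty)$ with $\tau(t_1)=0$, such that*

$$\|\Pi y(t)-y''(\tau(t))\|\le\frac1{8Q^3},\qquad\tau(t)\ge\frac{\log t}E-E\qquad(t\ge t_1).$$

**Proof** Let $I_1=\{i:\langle a_i,\hat p\rangle=1\}$. The optimality conditions give $\hat p=\sum_{i\in I_1}\lambda_ia_i$ with $\lambda_i\ge0$. Thus $\hat p$ is the shortest solution of the equations indexed by $I_1$, and it has tame height. The $\lambda_i$ can be chosen tame, and $\langle a_i,\hat p\rangle\ge1+1/E$ for $i\notin I_1$. Put $\lambda_i=0$ for $i\notin I_1$.

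(i) Let $b(t)=y(t)-\hat p\log t$ and $b_i=\langle a_i,b\rangle$. For $t\ge1$,

$$\frac12\frac d{dt}\|b\|^2=\sum_i\Big(c_it^{-\langle a_i,\hat p\rangle}e^{-b_i}-\frac{\lambda_i}t\Big)b_i.$$

A term with $b_i\ge0$ is at most $c_i/t$. A term with $b_i<0$ is nonpositive if $i\notin I_1$. If $b_i<0$ and $i\in I_1$, the term is at most

$$\frac{\lambda_i|b_i|-c_ib_i^2}t\le\frac{\lambda_i^2}{4c_it}.$$

Integrating from $t=1$ proves (i).

(ii) For $i\notin I_1$, part (i) gives $e^{-\langle a_i,y(t)\rangle}\le t^{-1-1/E}e^{E\sqrt{\log t}}$. The integral of this over $[t_1,\infty)$ can be made smaller than the reciprocal of any prescribed tame number by a tame choice of $t_1$.

Put $\xi=\langle y,\hat p\rangle/\|\hat p\|^2$ and $\Phi''(y)=\sum_{i\in I_1}c_ie^{-\langle\Pi a_i,y\rangle}$. For $i\in I_1$ we have $\langle a_i,y\rangle=\xi+\langle\Pi a_i,\Pi y\rangle$. Therefore

$$\frac d{dt}\Pi y=-e^{-\xi}\nabla\Phi''(\Pi y)+e_1(t),\qquad\|\hat p\|^2\dot\xi=e^{-\xi}\Phi''(\Pi y)+e_2(t),$$

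where $e_1$ and $e_2$ collect the terms with $i\notin I_1$. Choose a tame $t_1$ so that $\|e_1\|$ and $|e_2|$ have integrals at most $1/(8Q^3)$ over $[t_1,\infty)$.

Let $y''$ be the flow of $\Phi''$ starting at $\Pi y(t_1)$, and let $\tau(t)=\int_{t_1}^te^{-\xi}$. The approximation follows from (13). The rank drops because $\hat p$ is a nonzero vector in the span of the $a_i$.

Since $\Phi''$ decreases along $y''$, the approximation gives $\Phi''(\Pi y(t))\le E$ for all $t\ge t_1$. Hence $\xi(t)\le E+E\tau(t)$. Part (i) gives $\xi(t)\ge\frac12\log t-E$, and the bound on $\tau$ follows. □

Call a real function *$Q$-settled from time $t^*$* if, on $[t^*,\infty)$, it is always at least $Q$, or is always at most $-Q$, or varies by at most $1/Q$.

**Proposition 4.1** *There is an absolute constant $c$ with the following property. For every model of size $Q$ and rank at most $r$, and every rational vector $\varphi$ of height at most $Q$, the function $\langle\varphi,y(t)\rangle$ is $Q$-settled from time $\mathrm{tow}_{c(r+1)}(Q)$.*

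**Proof** We use induction on $r$. If $r=0$, the trajectory is constant. Otherwise apply Lemma 4.1. Since $\|\varphi\|\le Q^2$, its error changes $\langle\varphi,y\rangle$ by at most $1/(8Q)$. If the resulting model is empty, then $y'$ is constant and we are done. If not, apply Lemma 4.2 to it, with a tame size that is at least $Q$.

Case 1. $\langle\varphi,\hat p\rangle\ne0$. This number has tame height, so its modulus is at least $1/E$. By Lemma 4.2(i), after a tame time $\langle\varphi,y(t)\rangle$ stays above $Q$ or stays below $-Q$.

Case 2. $\langle\varphi,\hat p\rangle=0$. For $t\ge t_0+t_1$,

$$\big|\langle\varphi,y(t)\rangle-\langle\varphi,\bar y\rangle-\langle\varphi,y''(\tau(t-t_0))\rangle\big|\le\frac1{4Q}.$$

Choose a tame $Q''\ge2Q+|\langle\varphi,\bar y\rangle|+1$ that is a size of the last model. Let $c_0\ge1$ be an absolute constant such that all tame quantities in both cases are at most $\mathrm{tow}_{c_0}(Q)$.

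By induction, $\langle\varphi,y''\rangle$ is $Q''$-settled from time $Z:=\mathrm{tow}_{cr+c_0}(Q)$. By Lemma 4.2(ii), $\tau(t-t_0)\ge Z$ once $t\ge Z+e^{2Z^2}$, and this number is at most $\mathrm{tow}_3(Z)$. From then on $\langle\varphi,y(t)\rangle$ is $Q$-settled. Thus $c=c_0+3$ suffices. □

### 4.2 The cost of a support change

**Theorem 4.1** *There is an absolute integer constant $C$ with the following property. Consider (3) with $\Omega=S_+$, integer samples with entries of modulus at most $B$, and a constant stepsize $\alpha$. For $\eta>0$ put*

$$Q_0=2+m+s+B+\alpha+\frac1\alpha+\frac1\eta.$$

*If $|\Gamma^k|=s$ and the exit from $\Gamma^k$ is $\eta$-clear, then the support changes no later than iteration $k+\mathrm{tow}_{Cs}(Q_0+k)$.*

**Proof** Put $R=Q_0+k$ and $Q=R^6$. Each iteration increases $\|x\|_\infty$ by at most $\alpha mB$, so $\|x^k\|\le R^5$. The sequence $z^t$ of Definition 4.1 thus defines a logistic model of size $Q$ and rank at most $s$.

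The threshold $\vartheta_t=\alpha\max_{l\notin\Gamma^k}\max\{g_l(z^t),0\}$ lies in $[0,R^3]$. By Lemma 4.1 and Proposition 4.1, there is an index $t^*\le\mathrm{tow}_{Cs}(R)-1$ from which every coordinate of $z^t$ is $Q$-settled and $\vartheta_t$ varies by at most $1/Q$.

Choose $t$ with $\delta_t\le-\eta$. If $t\le t^*$, we are done. Otherwise, let $i$ attain the minimum in $\delta_t$. Since $z_i^{t+1}<R^3<Q$, coordinate $i$ does not stay above $Q$. If it stays below $-Q$, then $\delta_{t^*}<0$. If it varies by at most $1/Q$, then $\delta_{t^*}\le-\eta+2/Q<0$. In either case the support changes by iteration $k+t^*+1$. □

**Corollary 4.1** *In the setting of Theorem 4.1, suppose that the first $J$ supports visited from $k=1$ on have size $s$ and that the exits from them are $\eta$-clear. Then the $J$-th support change occurs by iteration $\mathrm{tow}_{(Cs+1)J}(Q_0+1)$.*

*For all $s\ge3$ and $J\ge1$ there are such runs, with $\eta=1$ and $Q_0$ polynomial in $sJ$, in which the $J$-th change occurs no earlier than iteration $\mathrm{Tow}((s-2)J)$. Hence, among such runs with $Q_0$ bounded by a sufficiently large fixed polynomial in $sJ$, the worst time is $\mathrm{Tow}(\Theta(sJ))$.*

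**Proof** If a support is entered at iteration $k$ and left at iteration $k'$, then Theorem 4.1 gives $Q_0+k'\le\mathrm{tow}_{Cs+1}(Q_0+k)$. Iterating this proves the first assertion.

For the second, use Theorem 3.1 with $n=s+J$. Take $L_{2s}=\frac14\sum_i\|a_i\|^2$ and $\alpha=1/(2L_{2s})$. By Lemma 2.2(ii), each exit is $\eta$-clear for every $\eta$.

Finally, a fixed polynomial in $sJ$ is at most $\mathrm{Tow}(O(sJ))$, so the two bounds have heights of the same order. □

## 5 Conclusion

We have shown that the identification time underlying the convergence rates of IIHT has no elementary bound once restricted strong convexity is replaced by the logistic loss. This happens for small integer data that one feature separates, and on runs that do converge to zero loss. With stepsizes at most $1/L_{2s}$, each support change can add $s-2$ exponentials to the running time. For the nonnegative problem with a constant stepsize and supports of size $s$, an $\eta$-clear change cannot add more than $O(s)$.

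Three questions remain open. We have not proved that the support always stabilizes for the logistic loss. We have no upper bound for support changes caused by near ties. Finally, our lower bound does not cover line searches that accept stepsizes larger than $1/L_{2s}$, and it would be useful to know whether such steps can always avoid the tower.

## References

[1] K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, 2020, arXiv:2006.14571.

[2] K. Axiotis and M. Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, 2022, arXiv:2204.08274.

[3] A. Beck, First-Order Methods in Optimization, SIAM, 2017.

[4] A. Beck and Y. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, *SIAM J. Optim.* 23 (2013) 1480-1509.

[5] T. Blumensath and M. E. Davies, Iterative thresholding for sparse approximations, *J. Fourier Anal. Appl.* 14 (2008) 629-654.

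[6] A. J. Goldman and A. W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 53-97.

[7] P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, 2014, arXiv:1410.5137.

[8] Z. Ji and M. Telgarsky, The implicit bias of gradient descent on nonseparable data, *Conference on Learning Theory*, 2019.

[9] H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, 2026, arXiv:2608.02588.

[10] J. Nutini, M. Schmidt and W. Hare, "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern?, *Optim. Lett.* 13 (2019) 645-655.

[11] L. Pan, S. Zhou, N. Xiu and H. Qi, A convergent iterative hard thresholding for nonnegative sparsity optimization, *Pac. J. Optim.* 13 (2017) 325-353.

[12] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

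[13] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, The implicit bias of gradient descent on separable data, *J. Mach. Learn. Res.* 19(70) (2018) 1-57.

[14] H. Wen, K. Wen and J. Teng, Tight transition time bounds for separable logistic regression at the edge of stability, 2026, arXiv:2610.01459.
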